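# The Price of Inexact Oracles in Differentially Private Learning with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With unlabeled public data, every class of VC dimension $d$ can be learned privately from about $d$ private samples, by algorithms that take exponential time. Block, Bun, Desai, Shetty and Wu gave learners that call an empirical risk minimization oracle instead. Their purely private classifier uses about $d^2$ samples, and its privacy proof assumes that the oracle is exact. We prove that the quadratic dependence is unavoidable once privacy must survive a small optimization error. If every oracle answer is within $\alpha/100$ of optimal, then purely $\varepsilon$-private learning to accuracy $\alpha\ge 1/d$ with polynomially many calls takes $\widetilde\Theta(d^2/(\varepsilon\alpha^2))$ private samples. For concentrated privacy and constant accuracy we determine the whole trade-off: an optimization error $\eta\gg 1/d$ raises the sample complexity to $\widetilde\Theta(\sqrt\eta\,d^{3/2}/\varepsilon)$. The lower bounds are unconditional and allow improper learners with unlimited public data.

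## 1 Introduction

Differential privacy (Dwork et al., 2006) makes some learnable classes impossible to learn, and unlabeled public data removes this obstacle (Beimel et al., 2015; Alon et al., 2019). The learner builds a cover of the class from the public points and selects from it privately. For VC dimension $d$, this takes $\widetilde O(d/\alpha^2+d/(\varepsilon\alpha))$ private samples and exponential time.

Block et al. (2024) replaced the cover by a few calls to an empirical risk minimization (ERM) oracle. Their classifier is purely private with $\widetilde O(d^2/(\varepsilon\alpha^5))$ samples, and they ask whether an oracle-efficient learner can attain the optimal sample complexity. They also observe that the oracle may fail to optimize, and suggest a transformation of Neel et al. (2019) to protect privacy in that event.

A solver can be inexact without failing. Integer programming solvers, for example, usually stop at a prescribed optimality gap. A gap well below the target accuracy is harmless in non-private learning, but the solver's choice among nearly optimal answers may depend on a single record. We therefore ask: *how many private samples does an oracle-efficient learner need if it must remain private with every nearly optimal oracle?*

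**Theorem 1 (Informal version of Theorems 2–4).** *Let $1/d\le\alpha\le1/20$ and $1/\mathrm{poly}(d)\le\varepsilon\le 1$. Consider learners that make polynomially many oracle calls and are private whenever all answers are within $\eta$ of optimal.*

1. *For pure privacy and $\eta=\alpha/100$, the optimal number of private samples is $\widetilde\Theta(d^2/(\varepsilon\alpha^2))$.*
2. *For concentrated privacy, constant $\alpha$, and $\mathrm{polylog}(d)/d\le\eta\le\alpha$, it is $\widetilde\Theta(\sqrt\eta\,d^{3/2}/\varepsilon)$.*

Among such learners, the factor $\alpha^{-5}$ of Block et al. can thus be improved to $\alpha^{-2}$ and no further, while the factor $d^2$ cannot be improved. Both statements are up to logarithms. The cover-based learner calls the oracle only on public points, so it is private with any oracle. Theorem 1 therefore separates polynomially many calls from exponentially many.

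Our lower bounds do not apply when privacy is required only with an exact oracle. Indeed, for concentrated privacy and constant accuracy we show that $O(d/\varepsilon)$ samples suffice when $\eta\le1/d$. For pure privacy and $1/d\ll\eta\ll1$, we leave a gap between $\eta d^2$ and $\sqrt\eta\,d^2$.

### 1.1 Related Work

**Oracle efficiency and privacy.** Neel et al. (2019) introduced privacy that is robust to oracle failure, as well as certifiable oracles, which are either exact or report failure. Neel et al. (2020) gave algorithms that use approximate oracles. Block and Shetty (2025) improved the rates of Block et al. (2024) for separated classes with an exact oracle. PATE (Papernot et al., 2017) is private with any oracle and uses about $d^{3/2}$ samples in the realizable case (Bassily et al., 2018; Liu et al., 2021). We know of no earlier superlinear lower bound on the private sample size in this model.

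**Private evaluation of black boxes.** The closest lower bounds are those of Linder et al. (2025) and Steinke and Steinke (2025), for scalar functions of a dataset. We take from the latter the idea of marking a few records that meet every large query and then applying group privacy. Their black box may return anything. Ours must be nearly optimal over one class of small VC dimension, for all real weights on all points, including points that the learner labels itself. Meeting this requirement is our main technical contribution. Our second algorithm builds on the wrappers of Kohli and Laskowski (2023) and Linder et al. (2025). Afzali et al. (2026) study vector-valued black boxes.

**Lower bounds for ERM oracles.** Such bounds are known in online, transductive and semi-supervised learning (Hazan and Koren, 2016; Wu, 2026; Dughmi and Pour, 2026), where hiding a planted function is a familiar device. A nearly optimal oracle cannot hide all good functions. We plant two families of good functions, each of which hides the other.

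## 2 Preliminaries

Let $\mathcal X=\mathbb N$ and $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$. The private dataset $\mathcal D$ consists of $n$ independent examples $(X_i,Y_i)\sim\nu$ with labels in $\{\pm1\}$. The public points $Z_1,\dots,Z_m$ are drawn independently from $\mu$. We call $\nu$ *$\sigma$-smooth* if $d\nu_x/d\mu\le1/\sigma$. The loss of $f:\mathcal X\to[-1,1]$ is $L(f)=(1-\mathbb E[Yf(X)])/2$.

**Definition 1 (Privacy).** An algorithm is *$(\varepsilon,\delta)$-private* if its output laws $P,P'$ on any two datasets differing in one example satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is *purely $\varepsilon$-private* if this holds with $\delta=0$. It has *$\varepsilon$-concentrated privacy* if, for every $a>1$, the Rényi divergence of order $a$ between $P$ and $P'$ is at most $a\varepsilon^2/2$.

We use the standard group privacy bounds (Dwork and Roth, 2014; Bun and Steinke, 2016). For datasets differing in at most $t$ examples, $(\varepsilon,\delta)$-privacy and $\varepsilon$-concentrated privacy give, respectively,

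$$P(E)\le e^{\varepsilon t}\big(P'(E)+\delta/\varepsilon\big),\qquad \mathrm{KL}(P\|P')\le\varepsilon^2t^2/2. \tag{1}$$

For a binary class, minimizing a sum of arbitrary pointwise losses is equivalent to maximizing a linear form. The oracle of Block et al. is therefore the case $\eta=0$ of the next definition.

**Definition 2 (Oracles).** A *query* is a finitely supported $w:\mathcal X\to\mathbb R$, and $\langle w,f\rangle=\sum_xw(x)f(x)$. An *oracle* is a deterministic map $\mathsf O$ from queries to $\mathcal F\cup\{\mathsf{Fail}\}$. It is *$\eta$-accurate* if it never fails and, for every $w$,

$$\langle w,\mathsf O(w)\rangle\ge\max_{f\in\mathcal F}\langle w,f\rangle-2\eta\|w\|_1 .$$

Equivalently, its normalized weighted error is always within $\eta$ of the minimum. It is *exact* if $\eta=0$, and *certifiable* if each answer is an exact maximizer or $\mathsf{Fail}$.

**Definition 3 (Learners).** Consider an algorithm that accesses $\mathcal F$ only through an oracle.

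- It is a *$(d,\alpha,\sigma)$-learner* if $L(\hat f)\le\inf_{f\in\mathcal F}L(f)+\alpha$ with probability at least $3/4$, whenever $\mathsf{vc}(\mathcal F)\le d$, the oracle is exact, and $\nu$ is $\sigma$-smooth.
- It is private *with tolerance $\eta$* if it is private for every public sample and every $\eta$-accurate oracle for a class of VC dimension at most $d$.
- It is *$Q$-bounded* if it makes at most $Q$ queries, each supported on at most $Q$ points.

The algorithm sees each returned function in full and may compute without limit. Its output may be any $\hat f:\mathcal X\to[-1,1]$.

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote absolute constants, and $\gtrsim$ hides one.

## 3 Lower Bounds for Differentially Private Learning

Our main result assumes accuracy only with an exact oracle and without distribution shift. It places no limit on the public sample size.

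**Theorem 2.** *There is a constant $c>0$ with the following property. Let $0<\eta\le\alpha\le1/20$ and $0<\varepsilon\le1$. Suppose that $Q\ge\max\{n,d,2\}$ and $\log^2Q\le c\eta d/\alpha$, and put*

$$\Lambda=\frac{\eta d}{\alpha\log Q}.$$

*If a $Q$-bounded $(d,\alpha,1)$-learner with $n$ private samples is private with tolerance $\eta$, then*

$$n\ \ge\ \frac{c\,d}{\varepsilon\alpha^2\log^2Q}\cdot
\begin{cases}
\Lambda&\text{for pure $\varepsilon$-privacy},\\
\sqrt\Lambda&\text{for $\varepsilon$-concentrated privacy},\\
\min\{\Lambda,\log(1/\delta)\}&\text{for $(\varepsilon,\delta)$-privacy with }\delta\le c\varepsilon^2 .
\end{cases}$$

*The same bounds hold, with $\eta=\alpha$, if the learner is instead private with every certifiable oracle.*

The oracle in the proof of the first statement never fails, and each of its answers is a nearly optimal member of the class. A certified optimality gap therefore does not avoid the bound. The last statement limits every transformation that protects against reported failures. If the result is to be purely private with polynomially many calls, it needs $\widetilde\Omega(d^2/(\varepsilon\alpha^2))$ samples, however few the original learner used.

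## 4 Analysis Techniques

We construct a class with two sides. A learner that sees only one side is very unlikely to find a query on which the other is noticeably better, so the oracle may show either side. The output then reveals which side was shown, and we let a few records control that choice. The three lemmas of this section are proved in Appendix A.

### 4.1 The Hard Class

Let $\rho=\eta/(80\alpha)$, or $\rho=1/2$ for the statement about certifiable oracles. Put $r=1-2\rho$, and let $H$ be the least positive integer with $r^H\le1/Q$. Define

$$\gamma=10\alpha,\qquad K=\lfloor2^{d/(H+1)}\rfloor,\qquad s=\Big\lfloor\frac{\log K}{16\gamma^2\rho}\Big\rfloor,\qquad N=2^dQ^4 .$$

In the first case $H+1\le(\log Q)/\rho$, and in the second $H=1$. For small enough $c$, both cases give

$$K\ge Q^{100},\qquad\log K\gtrsim\Lambda,\qquad s\ge\frac{\log K}{32\gamma^2\rho}\gtrsim\frac d{\alpha^2\log Q}. \tag{2}$$

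In particular, $Q\ge d\ge200$ and $H\le Q$. Since $1-2\rho H\le r^H\le1/2$, we also have $\rho\ge1/(4Q)$.

All our functions equal $1$ outside $[N]$, so we may assume that queries are supported in $[N]$. Draw $f_1$ uniformly from $\{\pm1\}^{[N]}$. Let $f_2=f_1\xi$, where the signs $\xi(x)$ are independent and equal $-1$ with probability $\rho$. For each side $b\in\{1,2\}$, define lists $\mathcal G_{b,0},\dots,\mathcal G_{b,H}$, called *levels*.

- Level $0$ consists of $f_b$.
- For $0<\ell<H$, level $\ell$ consists of $K^\ell$ functions $f_bh$. Each *mask* $h$ is a fresh vector of independent signs with mean $r^\ell$.
- Level $H$ is shared by the two sides and consists of $K^H$ independent uniform functions.

Let $\mathcal F_b$ be the union of the levels of side $b$, and let $\mathcal F=\mathcal F_1\cup\mathcal F_2$. Then $|\mathcal F|\le2K^H\le2^d$, so $\mathsf{vc}(\mathcal F)\le d$. Take $\mu=\nu_x$ uniform on $[N]$, and draw labels with

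$$\mathbb E[Y\mid X=x]=\gamma\,\frac{f_1(x)+f_2(x)}2 .$$

Fix an order on the list positions in which higher levels come first. Let $\mathsf O_1,\mathsf O_2,\mathsf O$ be the exact oracles for $\mathcal F_1,\mathcal F_2,\mathcal F$ that return the first maximizer.

### 4.2 Hiding Analysis

Write $b'=3-b$. Seen from side $b$, and ignoring the labels, a function at level $\ell$ of side $b'$ looks like one more draw from level $\ell+1$ of side $b$. That level is $K$ times larger and should therefore contain a better function. To make this precise, let

$$M_{b,\ell}(w)=\max_{g\in\mathcal G_{b,\ell}}\langle w,g\rangle,\qquad
\mathrm{gap}_b(w)=\max_{0\le\ell<H}\big(M_{b',\ell}(w)-M_{b,\ell+1}(w)\big).$$

If $\mathrm{gap}_b(w)\le0$, the tie-breaking order gives $\mathsf O(w)=\mathsf O_b(w)$. If $\mathrm{gap}_b(w)\le2\eta\|w\|_1$, then $\mathsf O_b(w)$ is an $\eta$-accurate answer for $\mathcal F$.

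Queries may depend on the levels, so we first need a statement that holds for all queries at once. Let $P_{b,\ell}$ be the law of one member of $\mathcal G_{b,\ell}$ given $f_b$.

**Lemma 1.** *For each $b$, with probability at least $1-1/K$, every $1\le\ell\le H$ and every query $w$ on at most $Q$ points satisfy*

$$P_{b,\ell}\{g:\langle w,g\rangle>M_{b,\ell}(w)\}\le Q^3/K^\ell .$$

Let the *view* $\mathcal V_b$ consist of the levels of side $b$, the dataset $\mathcal D$, and any randomness independent of the class and the dataset. Let $\mathcal E_b$ be the event that the conclusion of Lemma 1 holds for $b$ and that $X_1,\dots,X_n$ are distinct. This event is determined by $\mathcal V_b$ and has probability at least $1-2/K$.

Call a query *small* if its support contains at most $s$ of the points $X_i$, and *large* otherwise. The next lemma accounts for what the labels reveal about the unseen side.

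**Lemma 2 (Hiding).** *Condition on a view $\mathcal V_b$ for which $\mathcal E_b$ holds, and fix a query $w$ on at most $Q$ points. With probability at least $1-3Q^2K^{-1/4}$,*

$$\mathrm{gap}_b(w)\le\begin{cases}0&\text{if $w$ is small},\\ 16\gamma\rho\|w\|_1&\text{if $w$ is large}.\end{cases}$$

For $\rho=\eta/(80\alpha)$, the second bound equals $2\eta\|w\|_1$.

We identify the side that the learner saw by a correlation test, as in tracing attacks (Dwork et al., 2015). Let $a_b(f)=N^{-1}\sum_{x\in[N]}f(x)f_b(x)$, so that

$$L(f)=\frac12-\frac\gamma4\big(a_1(f)+a_2(f)\big). \tag{3}$$

**Lemma 3 (Tracing).** *If $f:\mathcal X\to[-1,1]$ is determined by $\mathcal V_b$, then*

$$\mathbb P\big(a_1(f)+a_2(f)\ge1/2\ \text{ and }\ a_{b'}(f)\ge a_b(f)\big)\le1/K .$$

### 4.3 Concluding the Proof of Theorem 2

Draw $t=\lceil(n/s)\log(100Q)\rceil$ independent uniform indices from $[n]$. Call the corresponding examples and their features *marked*. Let $\mathcal D'$ be $\mathcal D$ with every marked example replaced by $(1,1)$. Define

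$$\mathsf O^\star(w)=\begin{cases}
\mathsf O_1(w)&\text{if the support of $w$ contains a marked point},\\
\mathsf O_2(w)&\text{if it contains none and $w$ is large},\\
\mathsf O(w)&\text{otherwise},
\end{cases}$$

with one exception: if this answer is not $\eta$-accurate for $\mathcal F$, return $\mathsf O(w)$ instead. For every realization of the class, the dataset and the marks, $\mathsf O^\star$ is a fixed $\eta$-accurate oracle for $\mathcal F$.

Let $E$ be the event that the output satisfies $a_1(\hat f)+a_2(\hat f)\ge1/2$ and $a_1(\hat f)\ge a_2(\hat f)$. Let $p$ and $p'$ be its probabilities when the learner uses $\mathsf O^\star$ on $\mathcal D$ and on $\mathcal D'$, averaged over the construction. We claim that

$$p\ge1/2,\qquad p'\le K^{-1/5}. \tag{4}$$

Compare these two runs with *ideal runs* that use the same coins and public sample. Ideal run $1$ uses $\mathsf O_1$ on $\mathcal D$, and ideal run $2$ uses $\mathsf O_2$ on $\mathcal D'$. Include the coins, the public sample and the marked indices in both views. Then all queries and the output of ideal run $b$ are determined by $\mathcal V_b$. By a union bound, all its queries satisfy the conclusion of Lemma 2, except with probability

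$$\theta=2/K+3Q^3K^{-1/4}.$$

By (2), $\theta+2/K\le K^{-1/5}$.

**The run on $\mathcal D$.** Ideal run $1$ is independent of the marked indices. The probability that one of its large queries avoids all marked points is at most $Qe^{-st/n}\le1/100$. So, except with probability $\theta+1/100$, the oracles $\mathsf O^\star$ and $\mathsf O_1$ agree on every query of the ideal run. The real and ideal runs then coincide.

The oracle $\mathsf O_1$ is exact for $\mathcal F_1$ and is fixed before the data are drawn. The ideal output therefore has $L(\hat f)\le L(f_1)+\alpha$ with probability at least $3/4$. By Hoeffding's inequality, $a_1(f_1)+a_2(f_1)\ge0.9$ with probability at least $0.99$. When both hold, (3) gives

$$a_1(\hat f)+a_2(\hat f)\ge0.9-4\alpha/\gamma=1/2 .$$

Lemma 3 with $b=1$ now gives $p\ge3/4-2/100-\theta-1/K\ge1/2$.

**The run on $\mathcal D'$.** Given the class, the marked indices, $\mathcal D'$, the coins and the public sample, each marked feature is uniform on $[N]$. Ideal run $2$ thus queries a marked point with probability at most $nQ^2/N\le1/K$. So, except with probability $\theta+1/K$, the oracles $\mathsf O^\star$ and $\mathsf O_2$ agree on all its queries. Lemma 3 with $b=2$ gives $p'\le\theta+2/K$. This proves (4).

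**Certifiable oracles.** Here $H=1$, and $\mathcal F_1$ consists of $f_1$ and the shared level. Let $\mathsf O^\star$ return $\mathsf{Fail}$ on large queries with no marked point, and $\mathsf O_1(w)$ on all other queries. This is a certifiable oracle for $\mathcal F_1$, and the bound on $p$ follows as before.

For ideal run $2$, use the oracle that fails on large queries and otherwise returns the first maximizer in the shared level. This run is determined by $\mathcal V_2$. On a small query with $\mathrm{gap}_2(w)\le0$, its answer equals $\mathsf O_1(w)$. The bound on $p'$ therefore also follows as before.

**Applying privacy.** The datasets $\mathcal D$ and $\mathcal D'$ differ in at most $t$ examples. Apply (1) for each realization and average, using joint convexity for the KL divergence. With (4), the two notions of privacy give, respectively,

$$\frac12\le e^{\varepsilon t}\big(K^{-1/5}+\delta/\varepsilon\big),\qquad
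\frac{\varepsilon^2t^2}2\ge p\log\frac1{p'}-\log2\ge\frac{\log K}{10}-\log2 .$$

Since $\delta/\varepsilon\le\sqrt\delta$, the quantity $\varepsilon t$ is at least a constant times $\Lambda$, $\sqrt\Lambda$ or $\min\{\Lambda,\log(1/\delta)\}$ in the three cases of the theorem. For small $c$ it is also at least $2$. Hence $t\ge2$, and

$$n\ge\frac{s(t-1)}{\log(100Q)}\ge\frac{st}{2\log(100Q)}.$$

The bound on $s$ in (2) completes the proof. ∎

## 5 Algorithms for Inexact Oracles

We now show that Theorem 2 is tight in the two regimes of Theorem 1. Both algorithms follow the template of Block et al.: compute a stable estimate on the public points, perturb it, and call the oracle. Our estimate is a reweighting of the public points that minimizes a discrepancy, an approach also used by Bassily et al. (2023).

From now on, let $s=\lceil Cd/\alpha^2\rceil$ and $\kappa=c\alpha\sigma$. Let $m$ be the least power of two above $Cd/(\sigma\alpha^2)$. Identify $u\in\mathbb R^m$ with the query whose value on $f$ is $u(f)=m^{-1/2}\sum_ju_jf(Z_j)$. For $S\subseteq[n]$, define

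$$\mathcal L_S(u)=\max_{f\in\mathcal F}\Big|u(f)-\frac1s\sum_{i\in S}Y_if(X_i)\Big|+\kappa\|u\|^2
\quad\text{on}\quad\mathcal U=\{u:\|u\|_1\le100\sqrt m\}.$$

Let $W(S)$ be the average iterate of $Cm^2s^2$ steps of projected subgradient descent on $\mathcal L_S$. Each step calls the oracle once for each sign of the absolute value and uses the better answer. An answer $\mathsf{Fail}$ is read as the constant function $1$. For any fixed oracle and public sample, $W(S)$ lies in $\mathcal U$ and depends only on the examples indexed by $S$. Put

$$\Gamma_\eta=C\sqrt{(\eta+1/s)/\kappa}.$$

### 5.1 Averaging over Blocks

The first algorithm uses subsample-and-aggregate (Nissim et al., 2007) to dilute the oracle's error.

> **Algorithm 1.**
> 1. Split the $n=ks$ examples into blocks $S_1,\dots,S_k$ of size $s$, and set $\bar u=k^{-1}\sum_jW(S_j)$.
> 2. Set $\hat u=\bar u+\Gamma_\eta\zeta/(k\varepsilon)$. For concentrated privacy, $\zeta$ is a standard Gaussian vector. For pure privacy, it has density proportional to $e^{-\|\zeta\|}$.
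> 3. Output the oracle's answer to $\hat u$.

**Theorem 3.** *Let $\alpha,\varepsilon,\sigma\in(0,1]$ and $\eta\in[0,1]$. Algorithm 1 runs in polynomial time given the oracle and is private with tolerance $\eta$. It is a $(d,\alpha,\sigma)$-learner with*

$$n=O\Big(\frac{d\,(\alpha+\sqrt{\eta d})}{\varepsilon\alpha^{7/2}\sqrt\sigma}\Big)\ \text{(concentrated)},\qquad
n=O\Big(\frac{d^{3/2}(\alpha+\sqrt{\eta d})}{\varepsilon\alpha^{9/2}\sigma}\Big)\ \text{(pure)}.$$

*If $\eta\le c\alpha\sqrt\sigma$, the accuracy guarantee also holds with every $\eta$-accurate oracle.*

For $\sigma=1$ and polynomial $Q$, the concentrated bound matches Theorem 2 throughout its range of $\eta$, up to logarithms and a factor $1/\alpha$.

### 5.2 Optimal Accuracy under Pure Privacy

The second algorithm, given in Appendix C, also matches the dependence on $\alpha$.

**Theorem 4.** *Let $\alpha,\varepsilon,\sigma\in(0,1]$ and $d\ge1/(\alpha\sigma)$. There is a $\mathrm{poly}(d/\varepsilon)$-bounded $(d,\alpha,\sigma)$-learner with*

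$$n=\widetilde O\Big(\frac{d^2}{\varepsilon\alpha^2}\Big)$$

*that is purely $\varepsilon$-private with every oracle.*

This learner is efficient in the number and size of its oracle calls, which are the resources that Theorem 2 restricts. Unlike Algorithm 1, it uses exponential time outside the oracle.

## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 1

There are at most $2^{Q^2+1}$ threshold functions of $Q$ Boolean variables (Muroga, 1971). The number of sets of the form $\{g:\langle w,g\rangle>a\}$, with $a\in\mathbb R$ and $w$ supported on at most $Q$ points of $[N]$, is therefore at most

$$N^Q2^{Q^2+1}\le e^{2Q^2}.$$

Condition on $f_b$. A fixed set of $P_{b,\ell}$-measure greater than $Q^3/K^\ell$ is missed by all $K^\ell$ members of $\mathcal G_{b,\ell}$ with probability at most $e^{-Q^3}$. So every level meets all such sets, except with probability $He^{2Q^2-Q^3}\le1/K$. The set in the lemma contains no member of $\mathcal G_{b,\ell}$, which proves the bound on its measure. ∎

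### A.2 Proof of Lemma 2

We have $f_{b'}=f_b\xi$. Given $\mathcal V_b$, the signs $\xi(x)$ are independent, and the masks of side $b'$ keep their original law and are independent of $\xi$. Away from the private points, $\xi(x)=-1$ with probability $\rho$. At $X_i$, Bayes' rule gives the probability

$$\rho_i=\frac\rho{1+(1-\rho)\gamma Y_if_b(X_i)}.$$

Since $\gamma\le1/2$, we have $|\rho_i-\rho|\le2\gamma\rho$. We pass from the rates $\rho$ to the true rates in three steps.

**Step 1: no labels.** Suppose that every rate were $\rho$. For $\ell<H-1$, each member of $\mathcal G_{b',\ell}$ would have law $P_{b,\ell+1}$. For $\ell=H-1$, its coordinates would be independent with means $\pm r^H$. Its restriction to the support of $w$ would then have density at most $(1+1/Q)^Q\le e$ with respect to the uniform law. Lemma 1 and a union bound give

$$\mathbb P(\mathrm{gap}_b(w)>0)\le\sum_{\ell<H}K^\ell\cdot\frac{eQ^3}{K^{\ell+1}}\le\frac{3Q^4}K .$$

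**Step 2: the heaviest private points.** Let $I$ consist of the $s$ private points in the support of $w$ with the largest $|w(x)|$, or all of them if $w$ is small. Let $\xi'$ have independent coordinates, with the true rates on $I$ and rate $\rho$ elsewhere. Its likelihood ratio with respect to the law in Step 1 has second moment

$$\prod_{i:X_i\in I}\Big(1+\frac{(\rho_i-\rho)^2}{\rho(1-\rho)}\Big)\le e^{8\gamma^2\rho s}\le\sqrt K .$$

By Cauchy–Schwarz, the gap computed with $\xi'$ is positive with probability at most $2Q^2K^{-1/4}$. If $w$ is small, then $\xi$ and $\xi'$ have the same law on its support, and we are done.

**Step 3: the remaining private points.** Couple $\xi$ and $\xi'$ independently across coordinates, and use the same masks for both. We can arrange that they differ only at private points outside $I$, each with probability at most $2\gamma\rho$. Every such point has $|w(x)|\le\|w\|_1/s$. Let

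$$T=\sum_x|w(x)|\,\mathbf 1[\xi(x)\ne\xi'(x)].$$

The inequality $e^z\le1+(e-1)z$ on $[0,1]$ gives $\mathbb Ee^{sT/\|w\|_1}\le e^{4\gamma\rho s}$. By Markov's inequality and (2),

$$\mathbb P(T>8\gamma\rho\|w\|_1)\le e^{-4\gamma\rho s}\le K^{-1/(8\gamma)}\le K^{-1/4}.$$

Replacing $\xi'$ by $\xi$ changes $\langle w,f_b\xi'h\rangle$ by at most $2T$, simultaneously for all masks $h$. It therefore changes the gap by at most $2T$. Adding the failure probabilities of Steps 2 and 3 proves the lemma. ∎

### A.3 Proof of Lemma 3

On the event in the lemma, $a_{b'}(f)\ge1/4$. Hence

$$\frac1N\sum_{x\in[N]}f(x)f_b(x)\big(\xi(x)-r\big)=a_{b'}(f)-ra_b(f)\ge(1-r)a_{b'}(f)\ge\frac\rho2 .$$

The private points contribute at most $2n/N\le\rho/4$ to the left side. Given $\mathcal V_b$, the other summands are independent and centered, and each lies in an interval of length $2$. Hoeffding's inequality bounds the probability by $e^{-N\rho^2/32}$. This is at most $1/K$, because $\rho\ge1/(4Q)$ and $N=2^dQ^4$. ∎

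## Appendix B. Analysis of Algorithm 1

### B.1 Stability

**Lemma 4.** *Suppose that the oracle is $\eta$-accurate, and that $|S|\le s$ or $\eta=0$. Then*

$$\mathcal L_S(W(S))\le\min_{\mathcal U}\mathcal L_S+202\eta+1/s .$$

*Moreover, replacing or deleting one example of $S$ changes $W(S)$ by at most $\Gamma_\eta$ in Euclidean norm.*

*Proof.* Each query has $\ell_1$ norm at most $100+|S|/s$. The better of the two answers thus gives an affine function that lies below the first term of $\mathcal L_S$ everywhere and is within $202\eta$ of it at the current point. The diameter of $\mathcal U$ and the norms of the resulting approximate subgradients are $O(\sqrt m)$. The usual regret bound for projected gradient descent gives the first claim.

Let $u_S$ be the exact minimizer. Strong convexity gives $\mathcal L_S(u)-\mathcal L_S(u_S)\ge\kappa\|u-u_S\|^2$ on $\mathcal U$, so

$$\|W(S)-u_S\|^2\le(202\eta+1/s)/\kappa .$$

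Replacing or deleting one example changes $\mathcal L_S$ by at most $2/s$ everywhere. Adding the strong convexity inequalities for the two objectives shows that the minimizer moves by at most $\sqrt{2/(\kappa s)}$. The triangle inequality gives the second claim. ∎

### B.2 Learning Guarantees

Let $\mathrm{err}(u)=\sup_{f\in\mathcal F}|u(f)-\mathbb E[Yf(X)]|$. This function is convex and $1$-Lipschitz. Any $f\in\mathcal F$ that maximizes $u(f)$ has excess loss at most $\mathrm{err}(u)$.

We use the chaining bound for classes of VC dimension at most $d$ (Vershynin, 2018, Chapter 8). For fixed points $x_i$, coefficients $a_i$, and independent Rademacher or standard Gaussian variables $g_i$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ig_ia_if(x_i)\Big|\le C\sqrt d\,\|a\|. \tag{5}$$

**Lemma 5.** *Let $\bar u$ be the block average in Algorithm 1, computed with an $\eta$-accurate oracle. With probability at least $0.98$, $\mathrm{err}(\bar u)\le\alpha/10+202\eta$. For $\eta=0$, the same holds for $\bar u=\mathbb E_SW(S)$, where $S$ contains each index independently with probability $s/n$.*

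*Proof.* Let $h(x)=\mathbb E[Y\mid X=x]\,\frac{d\nu_x}{d\mu}(x)$ and $u^\star_j=h(Z_j)/\sqrt m$. Then

$$\mathbb Eu^\star(f)=\mathbb E[Yf(X)],\qquad\mathbb E\|u^\star\|_1\le\sqrt m,\qquad\mathbb E\|u^\star\|^2\le1/\sigma .$$

In particular, $u^\star\in\mathcal U$ with probability at least $0.99$. Put

$$e(S)=\sup_{f\in\mathcal F}\Big|\frac1s\sum_{i\in S}Y_if(X_i)-\mathbb E[Yf(X)]\Big| .$$

Symmetrization and (5) give $\mathbb E\,\mathrm{err}(u^\star)\le C\sqrt{d/(\sigma m)}$ and $\mathbb Ee(S)\le C\sqrt{d/s}$. For random $S$, we symmetrize the independent terms $\mathbf 1[i\in S]Y_if(X_i)$ and use $\mathbb E\sqrt{|S|}\le\sqrt s$.

When $u^\star\in\mathcal U$, Lemma 4 gives

$$\mathrm{err}(W(S))\le\mathcal L_S(W(S))+e(S)\le\Big[\mathrm{err}(u^\star)+\kappa\|u^\star\|^2+2e(S)+\frac1s\Big]+202\eta .$$

For suitable constants in $s,m,\kappa$, the bracket has expectation at most $\alpha/1000$. Average over $S$, use the convexity of $\mathrm{err}$, and apply Markov's inequality. ∎

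### B.3 Concluding the Proof of Theorem 3

By Lemma 4, $\bar u$ has Euclidean sensitivity at most $\Gamma_\eta/k$ with every $\eta$-accurate oracle. Gaussian noise therefore gives $\varepsilon$-concentrated privacy (Bun and Steinke, 2016). The other noise gives pure $\varepsilon$-privacy, by the triangle inequality in the exponent of its density. The last oracle call is post-processing.

By (5), $\mathbb E\sup_f|\zeta(f)|\le C\sqrt d$ for Gaussian noise. The other noise is also rotation invariant and has $\mathbb E\|\zeta\|=m$, so its bound is $C\sqrt{dm}$. In the two cases, take

$$k=\Big\lceil\frac{C\Gamma_\eta\sqrt d}{\varepsilon\alpha}\Big\rceil\qquad\text{and}\qquad k=\Big\lceil\frac{C\Gamma_\eta\sqrt{dm}}{\varepsilon\alpha}\Big\rceil .$$

With probability at least $0.99$, the noise then adds at most $\alpha/10$ to $\mathrm{err}$. Lemma 5 gives accuracy with an exact oracle. Since $\Gamma_\eta\sqrt d=O\big((\alpha+\sqrt{\eta d})/\sqrt{\alpha\sigma}\big)$, the sample size $n=ks$ is as stated.

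An $\eta$-accurate oracle adds $202\eta$ in Lemma 5. In the last call, it adds at most

$$\eta\|\hat u\|_1/\sqrt m\le\eta\,(100+\|\hat u-\bar u\|)$$

to the excess loss. In both cases $\mathbb E\|\hat u-\bar u\|=O(\sigma^{-1/2})$. If $\eta\le c\alpha\sqrt\sigma$, these terms total at most $\alpha/2$ with probability at least $0.99$. ∎

## Appendix C. Algorithm 2 and Proof of Theorem 4

We average $W$ over many overlapping subsamples and use propose-test-release (Dwork and Lei, 2009) to check that the average is stable. A randomized Hadamard transform (Ailon and Chazelle, 2009) lets us enforce stability one coordinate at a time. Finally, we obtain pure privacy by the standard device of mixing a finite-valued output with the uniform distribution.

### C.1 The Algorithm

A *code* is a list of $O(\log m)$ tuples, each consisting of $O(d)$ labeled public points. There are $N_0$ codes, where $\log N_0=O(d\log^2m)$. To *decode*, call the oracle on each tuple, label the public points by the majority vote of the answers, and call the oracle on those labels.

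To *encode* $f\in\mathcal F$, run boosting by majority (Freund, 1995) on the public points labeled by $f$. The weak learner samples $O(d)$ points from the current distribution and calls the oracle. With an exact oracle, the VC bound shows that its error is at most $1/4$ with probability at least $1/2$. This can be checked, and we allow $O(\log m)$ attempts per round. With probability at least $0.99$, we obtain a code whose decoding agrees with $f$ on all public points. If the procedure fails, it returns a fixed code.

Set

$$\delta=\frac\varepsilon{100N_0},\qquad k=\Big\lceil\frac{2\log(1/\delta)}\varepsilon\Big\rceil,\qquad q=\frac sn,$$

$$\Delta=Cq\Gamma_0\sqrt{\frac{\log(nm)}m},\qquad\tau=\frac{C\Delta\sqrt{m\log(1/\delta)}}\varepsilon,$$

and assume that $n\ge20ks$. Let $U$ be the orthogonal $m\times m$ Hadamard matrix times a diagonal matrix of random signs. Draw independent subsets $S_1,\dots,S_J$ of $[n]$, each containing every index independently with probability $q$. The number $J$ is chosen in C.3. For $A\subseteq[n]$, put

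$$G(A)=\frac1{J(1-q)^{|A|}}\sum_{j:S_j\cap A=\emptyset}UW(S_j).$$

Call $A$ *clean* if $\|G(B\cup\{i\})-G(B)\|_\infty\le\Delta$ for all $i$ and all $B\supseteq A$ with $|B|<10k$. Let $v$ be the least size of a clean set. When $v\le2k$, define $V\in\mathbb R^m$ by

$$V_l=\min\{G_l(A)+3\Delta|A|:\ A\text{ clean},\ |A|\le5k\}.$$

> **Algorithm 2.**
> 1. Compute $W(S_1),\dots,W(S_J)$ and $v$.
> 2. If $v>2k$ or $v+\mathrm{Lap}(2/\varepsilon)>k$, set $\hat u=0$. Otherwise set $\hat u=U^\top(V+\tau\zeta)$, where $\zeta$ is a standard Gaussian vector.
> 3. Encode the oracle's answer to $\hat u$.
> 4. With probability $1/100$, replace the code by a uniformly random one. Output its decoding.

Once the vectors $W(S_j)$ are known, computing $v$ and $V$ requires no oracle calls.

### C.2 Privacy Analysis

Fix the oracle, the public sample, $U$ and the subsets. Consider two datasets that differ at index $i$, and use primes for the second. Supersets of clean sets are clean. Both $G(A)$ and the cleanliness of $A$ depend only on the examples outside $A$. Hence, if $A$ is clean for one dataset, then $A\cup\{i\}$ is clean for both. It follows that $|v-v'|\le1$.

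Suppose first that $v,v'\le2k$. Let $A$ attain $V_l$, and let $A_0$ be a clean set of size $v$. Passing through $A\cup A_0$ one index at a time gives

$$|G_l(A)-G_l(A_0)|\le\Delta(|A|+v).$$

The optimality of $A$ now gives $3|A|\le3v+|A|+v$, that is,

$$|A|\le2v. \tag{6}$$

Thus $A\cup\{i\}$ is feasible for $V'_l$, and $V'_l\le V_l+4\Delta$. By symmetry, $\|V-V'\|\le4\Delta\sqrt m$. The Laplace test is $(\varepsilon/2)$-private and the Gaussian release is $(\varepsilon/2,\delta)$-private on this pair (Dwork and Roth, 2014).

Otherwise $v,v'\ge2k$. On both datasets, $\hat u=0$ except with probability $e^{-\varepsilon k/2}\le\delta$. In all cases, then, $\hat u$ is $(\varepsilon,\delta)$-private, and so is the code in Step 3.

Let $P,P'$ be the two laws of that code. For every code $z$, our choice of $\delta$ gives

$$0.99P(z)+\frac1{100N_0}\le0.99e^\varepsilon P'(z)+\frac{1+\varepsilon}{100N_0}\le e^\varepsilon\Big(0.99P'(z)+\frac1{100N_0}\Big).$$

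The code in Step 4 is therefore purely $\varepsilon$-private, and decoding is post-processing.

### C.3 Accuracy Analysis

Suppose that the oracle is exact, and fix the data. Let $S$ have the law of $S_1$, and put

$$\bar G(B)=\mathbb E_S[UW(S)\mid S\cap B=\emptyset].$$

This is the mean of $G(B)$ over the subsets. If $|B|\le10k$, the conditioning event has probability at least $1-10kq\ge1/2$. For $i\notin B$ we therefore have

$$\|\bar G(B)-\bar G(B\cup\{i\})\|_\infty\le2q\,\mathbb E_S\max_{j\in[n]}\big\|U\big(W(S\cup\{j\})-W(S\setminus\{j\})\big)\big\|_\infty .$$

By Lemma 4, each difference has Euclidean norm at most $\Gamma_0$. After multiplication by $U$, its coordinates are subgaussian with variance parameter $\Gamma_0^2/m$. The right side does not depend on $B$ or $i$, and its expectation over $U$ is at most $2q\Gamma_0\sqrt{2\log(2nm)/m}$. By Markov's inequality, it is at most $\Delta/2$ with probability at least $0.99$.

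Each coordinate of $G(B)$ is an average of $J$ independent terms bounded by $200\sqrt m$. Take $J=\lceil Cm(n+\log m)/\Delta^2\rceil$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,

$$\|G(B)-\bar G(B)\|_\infty\le\Delta/4\qquad\text{for all }|B|\le10k .$$

On these two events the empty set is clean. Then $v=0$, and (6) gives $V=G(\emptyset)$. The test passes with probability at least $1-\delta$, in which case

$$\big\|\hat u-\mathbb E_SW(S)-\tau U^\top\zeta\big\|\le\Delta\sqrt m\le\tau .$$

Lemma 5 and (5) show that $\mathrm{err}(\hat u)\le\alpha/10+C\tau\sqrt d$ with probability at least $0.9$. Since $\Gamma_0\sqrt d=O(\sqrt{\alpha/\sigma})$, this is at most $\alpha$, and also $n\ge20ks$, as soon as

$$n\ge\frac{Cs}\varepsilon\Bigg(\log\frac1\delta+\sqrt{\frac{\log(nm)\log(1/\delta)}{\alpha\sigma}}\Bigg).$$

Here $\log(1/\delta)=\widetilde O(d)$ and $1/(\alpha\sigma)\le d$. So $n=\widetilde O(d^2/(\varepsilon\alpha^2))$ suffices, and the number and size of the queries are polynomial in $d/\varepsilon$.

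Finally, with conditional probability at least $0.98$, encoding succeeds and the code is kept. The output then agrees on the public points with a maximizer of $\hat u(f)$, so it is itself a maximizer. Its excess loss is at most $\mathrm{err}(\hat u)\le\alpha$, and the overall success probability exceeds $3/4$. ∎
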